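# Approximation Schemes for Heterogeneous Wireless Charger Placement with Obstacles and Accessible Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Heterogeneous wireless charger Placement with Obstacles (HIPO), in which a given stock of directional chargers of $Q$ types must be placed to maximize a saturating charging utility. Wang et al. gave a $(1/2-\epsilon)$-approximation and observed that $1-1/e-\epsilon$ is attainable. We obtain $1-\epsilon$ for *accessible* instances. In these, every nonzero link supplies at least $1/\rho$ of the saturation power, and $\kappa$ chargers of any one type can, at least fractionally, reach all devices in any square as wide as that type's range. The number of obstacles and the ratios between ranges may be arbitrarily large. For fixed $\rho,\kappa,\epsilon$, our deterministic algorithm takes time $2^{O(Q)}n^{O(1)}$. If the types are given as $w$ chains ordered by strength, it takes time $n^{O(w)}$ for any $Q$. In particular, there is a polynomial-time approximation scheme for covering the most points with freely placed balls of prescribed, arbitrary radii in fixed dimension. Under the Gap Exponential Time Hypothesis, neither $O(Q)$ nor $O(w)$ can be made sublinear. For unrestricted types, accessible instances are NP-hard to approximate within some constant factor, even without obstacles.

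**Index Terms**—Charger placement, Heterogeneity, Obstacles, Approximation schemes.

## 1 INTRODUCTION

A wireless power network is built from the hardware at hand. Its chargers differ in range, beam width and power, and each type is in limited supply. Wang et al. [1] formalized the resulting placement problem as HIPO. A charger serves a sector ring, obstacles block its line of sight, and each device adds up the power it receives until it saturates.

Their solution treats the utility as a general submodular function under a partition matroid. Greedy selection then gives $1/2-\epsilon$, and the algorithm of [3] gives $1-1/e-\epsilon$. This route ends there, since $1-1/e$ is optimal for general coverage functions unless P = NP [4]. It leaves open whether geometry allows a nearly optimal placement, and how much of the difficulty is caused by heterogeneity.

In this paper, we answer both questions for accessible instances (Definition 3.1). Roughly, a bounded number of links saturates a device, and a bounded number of chargers of any type reaches all devices in an area as wide as their range. With these two bounds and $\epsilon$ fixed, we prove the following.

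- A $(1-\epsilon)$-approximation can be found in time $2^{O(Q)}n^{O(1)}$ (Theorem 4.1).
- If the types are given as $w$ chains ordered by strength, it can be found in time $n^{O(w)}$ (Theorem 5.1). For fixed $w$, this is a polynomial-time approximation scheme (PTAS) even when all chargers are different.
- Under the Gap Exponential Time Hypothesis (Gap-ETH), the times $2^{o(Q)}n^{O(1)}$ and $n^{o(w)}$ are impossible for small $\epsilon$. For unrestricted types, there is no PTAS unless P = NP (Theorem 3.1).

There are three main challenges. First, an optimal placement may serve only a tiny fraction of the devices, so errors proportional to their number are unaffordable. Second, chargers at arbitrarily many scales can interact at one device. Third, the $Q$ budgets must be met exactly. Tracking them in a dynamic program costs $n^{\Theta(Q)}$. Meeting them only in expectation is not enough, because moving one large charger changes the demand for many small ones.

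For the first challenge, we extract a core of devices whose size is proportional to the optimum. For the second, we resample a small fraction of an optimal placement, which makes deep overlaps redundant. For the third, we build a linear program on a balanced tree of devices. Each node forecasts how much of each budget its children will use. At depth $d$, the forecast has tolerance proportional to $(2/3)^d$, while the total use is at most proportional to $(1/2)^d$. Since $2/3<1$, the rounding errors are summable. Since $2/3>1/2$, all forecasts along a path take only $O(Q)$ bits. This program is our main technical contribution.

The exponents are large polynomials in $\rho$, $\kappa$ and $1/\epsilon$. The results concern approximability, and we report no experiments.

## 2 RELATED WORK

**Wireless charger placement.** Dai et al. [2] studied directional placement without obstacles. Wang et al. [1] added sector rings, obstacles and heterogeneity. We use their model and their idea of quantizing power to obtain finitely many strategies. For general set systems, the optimal ratios for concave coverage are given in [5]. Unrestricted visibility is a separate source of hardness, as the inapproximability of guarding shows [6], [7].

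**Geometric maximum coverage.** For congruent disks, shifting [8] gives approximation schemes [9]. Chaplick et al. [10] gave a PTAS for selecting $k$ disks from a given list. For bounded VC dimension, there are schemes exponential in the number of selected objects [11], [12]. Bhore, Chan and Manurangsi [12] also beat $1-1/e$ by a small constant for set systems of linear shallow cell complexity. These results have a single budget. For freely placed disks with an unbounded number of prescribed radii, we know of no earlier ratio above $1-1/e$.

**Budgets at many scales.** Non-uniform $k$-center [13] also prescribes radii, but allows them to be dilated. The closest work in spirit is the PTAS of Adjiashvili, Baggio and Zenklusen [14] for firefighting on trees. Lemmas 4.3 and 5.1 adapt their pruning and compression ideas. In their problem, a chosen vertex saves its entire subtree. A charger instead supplies partial power to an irregular subset of its surroundings, which calls for a different relaxation.

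We also use the nested grids of [15], top-down rounding on trees [16], [17], and deletion of excess items as in contention resolution [18]. Our count of forecasts resembles the geometric sum in divide-and-conquer over subsets [19].

## 3 PROBLEM FORMULATION

### 3.1 Network Model and Charging Model

There are $N_o$ devices $o_j$ in the plane, each with a fixed position and receiving cone. For each type $q\in[Q]$ there are $N_q\ge1$ chargers, and $N_s=\sum_qN_q$. Type $q$ serves a sector ring with angle $\alpha_q$, inner radius $d^q_{\min}$ and outer radius $r_q>0$.

A *strategy* $s$ consists of a type, a position outside the obstacles, and an orientation. A type-$q$ strategy at distance $d$ from $o_j$ delivers
$$P_w(s,o_j)=a_{qj}/(d+b_{qj})^2,\qquad a_{qj},b_{qj}>0,$$
if $o_j$ lies in its sector ring, it lies in the receiving cone of $o_j$, and the segment between them is unobstructed. Otherwise it delivers nothing.

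The data are rational, with angles given by the cosines of their halves. Obstacles are finite unions of semialgebraic pieces of constant description complexity, such as triangles and ellipses. We write $n$ for the input length plus $N_s$.

### 3.2 Charging Utility Model

Device $o_j$ saturates at power $P^j_{th}$. Put $p_j(s)=\min\{1,P_w(s,o_j)/P^j_{th}\}$, and say that $s$ *charges* $o_j$ if $p_j(s)>0$. The utility of a multiset $X$ of strategies is
$$F(X)=\sum_j\min\Big\{1,\sum_{s\in X}p_j(s)\Big\}.$$
This is $N_o$ times the objective of [1].

**Definition 3.1. Accessibility:** For positive integers $\rho,\kappa$, an instance is *$(\rho,\kappa)$-accessible* if:

- **(A1)** Every nonzero $p_j(s)$ is at least $1/\rho$.
- **(A2)** For every type $q$ and every axis-parallel square of side $r_q$, some distribution on type-$q$ strategies charges each device in the square with probability at least $1/\kappa$.

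Every fixed catalog of charger and device types satisfies (A1) for some $\rho$. The default simulation parameters of [1] give $\rho=2$.

For (A2), suppose that all $\alpha_q\ge\alpha$ and that, for every device and type $q$, the positions from which that type can charge the device have area at least $\sigma r_q^2$. Choose a uniform orientation and a uniform position in the concentric square of side $3r_q$, substituting any strategy if the position is illegal. This gives (A2) with
$$\kappa=\lceil18\pi/(\sigma\alpha)\rceil,\tag{1}$$
regardless of the number and shapes of the obstacles.

**Definition 3.2. Chain:** Type $q$ *dominates* type $q'$ if, for every type-$q'$ strategy $s'$, some type-$q$ strategy $s$ has $p_j(s)\ge p_j(s')$ for all $j$. A *chain* is a sequence of types in which each dominates the next.

For example, increasing the range, angle or power of a type gives a type that dominates it.

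### 3.3 Problem Formulation

A multiset is *feasible* if it has at most $N_q$ members of each type $q$. HIPO is the problem
$$\textbf{(P1)}\qquad \mathrm{OPT}=\max\{F(X):X\text{ feasible}\}.$$

We first establish its hardness. Gap-ETH [20], [21] asserts that, for some constants $c,\gamma'>0$, no $2^{cN}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a $\gamma'$ fraction of the clauses.

**Theorem 3.1.** There is $\epsilon_0>0$ for which the following hold on $(1,4)$-accessible instances with identical omnidirectional devices and no obstacles.

1. Finding a $(1-\epsilon_0)$-approximation is NP-hard.
2. Under Gap-ETH, none can be found in time $2^{o(Q)}n^{O(1)}$.
3. Under Gap-ETH, given a partition of the types into $w$ chains, none can be found in time $g(w)n^{o(w)}$, for any function $g$.

*Proof:* Let $G=(V,E)$ have $3k$ vertices and maximum degree at most $\Delta$. For suitable constants $\Delta$ and $\gamma>0$, it is NP-hard to distinguish independence number at least $k$ from at most $(1-\gamma)k$ [22], [23]. The reduction from gap 3-SAT has linear size [23], so under Gap-ETH this task needs time $2^{\Omega(k)}$.

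*Construction.* Choose an integer $\ell\ge1$ and split $E$ into $E_1,\dots,E_\ell$, each of size at most $\lceil|E|/\ell\rceil$. Put $\sigma_i=2^{-(\ell+3)i}$. Give the edges $e\in E_i$ distinct, equally spaced rationals $t_e\in[\sigma_i,1.2\sigma_i]$. Type $e$ has $2^i$ chargers, each serving a full annulus with radii $t_e$ and $2t_e$.

A *cross* for $e$ consists of eight devices at offsets
$$\pm t_eu,\quad\pm t_eu^\perp,\quad\pm2t_eu,\quad\pm2t_eu^\perp$$
from a center, where $u$ is a unit vector. A *gadget* for $e\in E_i$ consists of $2^{\ell-i}$ concentric crosses, with $u$ at the angles $2\arctan(x/2^\ell)$ for $x=0,\dots,2^{\ell-i}-1$. These vectors are rational. Consecutive directions differ by at least $1.6\cdot2^{-\ell}$, so the devices of a gadget are more than $2^{-\ell}\sigma_i=8\sigma_{i+1}$ apart.

The *cluster* of a vertex contains $2^i$ gadgets for each incident edge $e\in E_i$, which is $8\cdot2^\ell$ devices per edge. Pad it with single devices to exactly $D=8\Delta2^\ell$ devices. Center its gadgets and single devices at consecutive integer points of a line. Gadgets and annuli have diameter at most $0.3$, so an annulus meets at most one gadget or single device.

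Put the clusters more than $2D$ apart, and add one type with $k$ disks of radius $D$. Choose the powers so that every link saturates its device. By (1), with $\sigma=3\pi/4$ and $\alpha=2\pi$, the instance is $(1,4)$-accessible.

*Mismatched gadgets.* We claim that an annulus of type $e\in E_i$ covers at most $7\cdot2^{\ell-i}$ devices of a gadget for any other edge $e'\in E_{i'}$.

If $i'>i$, the gadget has at most $4\cdot2^{\ell-i}$ devices. If $i'<i$, the annulus covers at most one device, since its diameter is at most $4.8\sigma_i$.

Let $i'=i$, and suppose that the annulus, centered at $x$, covers a whole cross centered at the origin. Averaging squared distances to the four outer devices gives $\|x\|^2+4t_{e'}^2\le4t_e^2$. Hence $t_e>t_{e'}$ and $\|x\|^2\le1.76\,t_{e'}^2$. Some inner device $y$ has $\langle x,y\rangle\ge\|x\|t_{e'}/\sqrt2$, and therefore
$$\|x-y\|^2\le t_{e'}^2+\|x\|\big(\|x\|-\sqrt2\,t_{e'}\big)<t_e^2.$$
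So $y$ lies in the hole of the annulus, a contradiction. Every cross thus has an uncovered device, which proves the claim.

*The gap.* Let $W=kD+8\cdot2^\ell|E|\le20\Delta k2^\ell$. Given an independent set of size $k$, cover its clusters with the disks. Every edge has an endpoint outside the set, where its annuli cover its gadgets. Thus $\mathrm{OPT}\ge W$.

In the other case, fix a placement and a set $S$ of $k$ vertices including all those whose clusters meet a disk. Then $S$ spans at least $\gamma k$ edges. Outside the clusters of $S$, the chargers of type $e$ cover at most $8\cdot2^\ell$ devices, and at most $7\cdot2^\ell$ if $e\subseteq S$. Thus $\mathrm{OPT}\le W-\gamma k2^\ell$, and we take $\epsilon_0=\gamma/(21\Delta)$.

For $\ell=1$ we have $Q=O(k)$ and $n=k^{O(1)}$, which proves statements 1 and 2. An annulus from $E_i$ contains a disk of diameter $\sigma_i$, so it dominates every type from a later class. The disk type dominates all others. Taking $\ell=\lceil|E|/w\rceil$ therefore gives at most $w$ chains and $n=2^{O(k/w)}k^{O(1)}$. For a sufficiently large fixed $w$, an algorithm as in statement 3 would contradict the $2^{\Omega(k)}$ bound. ∎

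## 4 SOLUTION

In this section, we give the approximation scheme for a $(\rho,\kappa)$-accessible instance. We first pass to finitely many strategies supported on nested cells. We then reduce the number of devices and the overlap, and finally solve and round a linear program. For $0<\epsilon<1$, the parameters are
$$m=\lceil7/\epsilon\rceil,\qquad\delta=\frac1m,\qquad M=\rho m,\qquad\theta=\frac1{16m^4\kappa},$$
$$\beta=\frac{\delta\theta}{2M},\qquad T=\frac{4Mm^2}{\theta},\qquad\lambda=\frac{\delta^2\beta}{20M},\qquad L=\frac T{\lambda^2}.$$
All of them and their reciprocals are bounded by a polynomial in $\rho$, $\kappa$ and $1/\epsilon$.

### 4.1 Discretization

#### 4.1.1 Power Quantization

Define
$$v_j(s)=\lfloor Mp_j(s)\rfloor,\qquad f(X)=\sum_j\min\Big\{M,\sum_{s\in X}v_j(s)\Big\}.$$
By (A1), every nonzero $Mp_j(s)$ is at least $m$. Hence
$$(1-\delta)MF(X)\le f(X)\le MF(X).\tag{2}$$

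Given an order on $X$, the *marginal* $g(s)$ of $s\in X$ is the increase in $f$ when $s$ is added to its predecessors. By concavity,
$$f(X)=\sum_{s\in X}g(s),\qquad f(Y)\ge\sum_{s\in Y}g(s)\quad\text{for }Y\subseteq X.\tag{3}$$
So deleting each member with probability at most $x$, with any correlations, loses at most $xf(X)$ in expectation. The same holds for $F$, and for the term of each single device.

**Lemma 4.1.** In time polynomial in $n$ and $M$, one can compute for each type $q$ a list $\Gamma_q$ with one strategy for each vector $v(s)$ attainable by that type.

*Proof:* A type-$q$ strategy is a point of $\mathbb R^2\times S^1\subset\mathbb R^4$. Legality of its position, and each condition $v_j(s)\ge i$, is a Boolean combination of polynomially many polynomial inequalities of bounded degree. For blockage by one obstacle piece, this follows by eliminating the quantifier over points of the segment. In fixed dimension and degree, all realizable sign patterns of a family of polynomials, with an algebraic sample point for each, can be computed in polynomial time [24]. The sign pattern determines $v(s)$. ∎

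#### 4.1.2 Nested Cells

**Definition 4.1. Cell instance:** A *cell instance* has devices, budgets $N_q$, and a finite list of *items*. An item $s$ has a type $q(s)$, a nonempty set $C(s)$ of devices called its *cell*, and a vector $v(s)$ with entries in $\{0,\dots,M\}$ that vanishes outside $C(s)$. We require that:

- any two cells are nested or disjoint;
- for each item $s$, there is a distribution $\mu_s$ on items of the same type and cell under which $\Pr[v_j\ge1]\ge\theta$ for every $j\in C(s)$.

The goal is to maximize $f$ over feasible multisets of items.

Restricting to a subset of the devices, and discarding items whose cells become empty, gives another cell instance.

**Lemma 4.2.** One can construct $m$ cell instances in time polynomial in $n$ and $M$, such that each of their feasible solutions yields a feasible placement with no smaller $f$. One of them has optimum at least $(1-2\delta)$ times the maximum of $f$ over feasible placements.

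*Proof:* Fix a shift $\tau\in\{0,\dots,m-1\}$. For $i\in\mathbb Z$, grid $i$ has horizontal and vertical lines at the coordinates $(m+1)^i(m\mathbb Z+\tau)$, and half-open squares. Every line of grid $i+1$ is a line of grid $i$.

Assign type $q$ to the least $i$ with $(m+1)^i>2r_q$. For each strategy in $\Gamma_q$ and each square of this grid that contains devices, create an item. Its cell is the set of devices in the square, and its vector is that of the strategy, set to zero outside the cell. The strategy itself need not lie in the square.

The square has side at most $2m(m+1)r_q$, so at most $16m^4$ squares of side $r_q$ cover it. Choosing one uniformly and applying (A2) gives $\mu_s$.

Finally, consider the disk of radius $r_q$ around a type-$q$ strategy. Each coordinate projection of the disk contains at most one multiple of $(m+1)^i$. So the disk meets a line of grid $i$ for at most two shifts. For every other shift, some item has the full vector of the strategy, unless that vector is zero. Apply (3) to an optimal placement and a uniform shift. ∎

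### 4.2 Core Extraction and Overlap Reduction

Fix a cell instance with optimum $f^*$. The *gain* of an item $s$ relative to a set $K$ of devices is $\sum_{j\notin K}v_j(s)$.

> **Algorithm 1: Core Extraction**
>
> 1. Set $K=\emptyset$.
> 2. Perform $m$ rounds. In each round, for each type $q$, repeat $N_q$ times: pick a type-$q$ item of maximum gain and add the support of its vector to $K$.
> 3. Call a cell $C$ *dense* if $|C\cap K|\ge\beta|C|$. Return the union $J$ of $K$ and all dense cells.

**Lemma 4.3.** We have $|J|\le mf^*/\beta$, and the instance restricted to $J$ has optimum at least $(1-2\delta)f^*$.

*Proof:* Let $K_i$ be the set of devices added in round $i$. The items of this round are feasible and give at least 1 to each device of $K_i$. Thus $|K_i|\le f^*$. The maximal dense cells are disjoint, so $|J|\le|K|/\beta\le mf^*/\beta$.

Let $\gamma_q$ be the maximum type-$q$ gain relative to the final $K$. Gains only decrease, so every picked type-$q$ item had gain at least $\gamma_q$. It collected this gain on the devices that it added itself, and these sets are disjoint for different picks.

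Let $s$ be a type-$q$ item whose cell $C$ is not dense. Averaging over $\mu_s$ gives $\gamma_q\ge\theta|C\setminus K|\ge\theta|C|/2$. Consequently,
$$f(\{s\})\le\gamma_q+M\beta|C|\le(1+\delta)\gamma_q.$$
Split an optimal solution into $X_{in}$, the items with dense cells, and the rest $X_{out}$. By subadditivity,
$$f^*\le f(X_{in})+(1+\delta)\sum_{s\in X_{out}}\gamma_{q(s)}.$$

For some round $i$, the value of $X_{in}$ on $K_i$ is at most $\delta f^*$. Replace $X_{out}$ by equally many picks of each type from that round. The result is feasible. Count the value of $X_{in}$ on $J\setminus K_i$ and that of the new items on $K_i$. The total is at least
$$f(X_{in})-\delta f^*+\sum_{s\in X_{out}}\gamma_{q(s)}\ge(1-2\delta)f^*.\qquad∎$$

From now on we work in the restricted instance and write $n_0=|J|$.

**Lemma 4.4.** There is a feasible $X$ with $f(X)\ge(1-3\delta)f^*$ and $\sum_{s\in X}|C(s)|\le Tn_0$.

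*Proof:* Order an optimal solution of the restricted instance by nonincreasing cell size. Delete an item if at least $T$ earlier items, deleted or not, have cells containing its cell. The cells containing a given device are nested. Among their items, exactly the first $T$ survive, or all of them if there are fewer. This gives the bound on the sum.

Now, independently with probability $\delta$, replace each survivor $s$ by a sample from $\mu_s$. Types and cells do not change. Fix a device $j$.

If $j$ originally lay in the cells of at most $T$ items, none of them was deleted. By (3), its expected value is at least $1-\delta$ times its original value.

Otherwise, the number of resulting items with $v_j\ge1$ is a sum of independent indicators with mean $x\ge T\delta\theta=4Mm$. By Chebyshev's inequality, it is below $M$ with probability at most $4/x\le\delta$. So the expected value of $j$ is at least $(1-\delta)M$.

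Summing over devices and using Lemma 4.3, some outcome has the required value. ∎

### 4.3 Problem Reformulation

#### 4.3.1 Balanced Tree

Number the devices $0,\dots,n_0-1$ so that each cell is an interval. Let $B<4n_0$ be the least power of two that is at least $2n_0$, and take a complete binary tree with $B$ leaves and root at depth 0.

For an *offset* $t\in\{0,\dots,B/2-1\}$, put device $j$ at leaf $j+t$. Attach each item $s$ to the lowest node $u(s)$ whose subtree contains its cell. Write $|u|$ for the number of leaves under $u$. For a given solution, write $n_q(u)$ for the number of its type-$q$ items attached at or below $u$.

**Definition 4.2. Balanced solution:** A feasible solution is *balanced* if each root-to-leaf path carries at most $L$ of its items, and each node $u$ of depth $d$ satisfies
$$\sum_q\frac{n_q(u)}{N_q}\le\frac Q\lambda\,2^{-d}.\tag{4}$$

**Lemma 4.5.** Let $X$ be as in Lemma 4.4. For some offset, there is a balanced $X'\subseteq X$ with $f(X')\ge f(X)-3\lambda MB$.

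*Proof:* Choose the offset uniformly and delete each $s$ with $|u(s)|>2|C(s)|/\lambda$. Let $2^i$ be the largest power of two not exceeding $2|C(s)|/\lambda$. If $2^i\ge B$, then $s$ is never deleted. Otherwise the offset is uniform modulo $2^i$. Deletion requires the cell to cross a boundary between aligned blocks of $2^i$ leaves, which has probability at most $|C(s)|/2^i<\lambda$.

By (3), some offset loses at most $\lambda f(X)\le\lambda MB$. Fix it. The remaining items satisfy
$$\sum_s|u(s)|\le2Tn_0/\lambda\le TB/\lambda.$$

Call a node *bad* if more than $L$ remaining items are attached to it and its ancestors, or if it violates (4). The last display bounds the sum, over leaves, of the number of items on the path to that leaf. So at most $TB/(\lambda L)=\lambda B$ leaves lie under bad nodes of the first kind. The maximal bad nodes of the second kind have disjoint subtrees, so their left sides in (4) sum to at most $Q$. They too have at most $\lambda B$ leaves in total.

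Delete all items attached at or below a bad node. This affects at most $2\lambda B$ devices and loses at most $2\lambda MB$. Bad nodes now have empty subtrees, and the other counts have not increased. On each path, all surviving items lie above the first bad node, if there is one. The result is therefore balanced. ∎

#### 4.3.2 Linear Program with Forecasts

For $d\ge1$, put
$$\omega_d=\frac{\lambda^2}2\Big(\frac23\Big)^d,\qquad A_d=\frac{Q2^{-d}}{\lambda\omega_d}=\frac{2Q}{\lambda^3}\Big(\frac34\Big)^d.$$
Note that $\sum_{d\ge1}\omega_d=\lambda^2$.

**Definition 4.3. Forecast, label and history:** A *forecast* for a node of depth $d\ge1$ is a vector $y\in\mathbb Z_{\ge0}^Q$ with $\sum_qy_q\le A_d$. A *label* of a node consists of a multiset of items attached to it and a forecast for each of its children. A *history* at $u$ is a sequence of labels on the path from the root to $u$ with at most $L$ items in total.

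The forecast $y$ announces that the subtree will use a fraction between $y_q\omega_d$ and $(y_q+1)\omega_d$ of budget $q$. It belongs to the parent's label, so it is fixed before the node's own label is chosen.

**Lemma 4.6.** If there are $I$ items, the number of histories is at most $2B(I+1)^L\exp(37Q\lambda^{-3/2})$.

*Proof:* There are fewer than $2B$ nodes. Each item determines its node, so the items of a history can be chosen in at most $(I+1)^L$ ways. For nonnegative integers $a,b$,
$$\binom{a+b}a=\sum_i\binom ai\binom bi\le\sum_i\frac{(ab)^i}{(i!)^2}\le e^{2\sqrt{ab}}.$$
Hence there are at most $\exp(2\sqrt{QA_d})$ forecasts at depth $d$. A history contains at most two forecasts for each depth, and
$$4\sum_{d\ge1}\sqrt{QA_d}=4\sqrt2\,Q\lambda^{-3/2}\sum_{d\ge1}(\sqrt3/2)^d<37Q\lambda^{-3/2}.\qquad∎$$

Order items by nondecreasing depth, breaking ties in a fixed way. Items at incomparable nodes have disjoint cells. Thus, in any labeling of the tree, the marginal of an item is determined by the history at its node.

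For a history $h$, let $k_q(h)$ be the number of type-$q$ items in its last label, and let $G_q(h)$ be their total marginal. Write $h'\succeq h$ if $h'$ extends or equals $h$. Introduce variables $z_h\ge0$ and the linear expressions
$$S_q(h)=\frac1{N_q}\sum_{h'\succeq h}z_{h'}k_q(h').$$

Problem **(P2)** is to maximize $\sum_{h,q}z_hG_q(h)$ subject to the following constraints. First,
$$\sum_{h\text{ at the root}}z_h=1,\qquad\sum_{h'\succeq h,\ h'\text{ at }u}z_{h'}=z_h,\tag{5}$$
for every $h$ and every child $u$ of its node. Second, for every root history $h$ and every $q$,
$$S_q(h)\le z_h.\tag{6}$$
Third, for every history $h$ at a node of depth $d\ge1$ and every $q$,
$$y_q\omega_dz_h\le S_q(h)\le(y_q+1)\omega_dz_h,\tag{7}$$
where $y$ is the forecast for that node recorded in $h$.

A balanced solution $X'$ gives a feasible point of value $f(X')$. Indeed, label each node with its items, and give each node $u$ of depth $d\ge1$ the forecast $y_q=\lfloor n_q(u)/(\omega_dN_q)\rfloor$. This is a valid forecast by (4). Set $z_h=1$ for the resulting histories and $z_h=0$ for all others.

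#### 4.3.3 Rounding

Given a feasible $z$, draw a root history with probabilities $z_h$. Having drawn $h$, independently draw an extension $h'$ at each child with probability $z_{h'}/z_h$. By (5), each history $h$ occurs with probability $z_h$. Let $Z_q$ be the total number of type-$q$ items drawn, divided by $N_q$.

**Lemma 4.7.** For every $q$ and every history $h$ with $z_h>0$,
$$\mathbb E[(Z_q-1)_+\mid h]\le2\lambda.$$

*Proof:* Fix $q$, and let $Z(u)$ be the contribution of the subtree of $u$ to $Z_q$. For a history $h'$ at $u$ with $z_{h'}>0$, put
$$\bar Z(h')=\mathbb E[Z(u)\mid h']=S_q(h')/z_{h'}.$$
Let $\Omega_d=\sum_{i\ge d}\omega_i$. We claim that if $u$ has depth $d\ge1$ and $h^-$ is the history at its parent, then
$$\operatorname{Var}(Z(u)\mid h^-)\le\Omega_d\,\mathbb E[Z(u)\mid h^-].\tag{8}$$

We use induction from the leaves. Given the history $h'$ at $u$, the variable $Z(u)$ is a nonnegative constant plus independent contributions from the children, if any. So $\operatorname{Var}(Z(u)\mid h')\le\Omega_{d+1}\bar Z(h')$.

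By (7), $\bar Z(h')$ lies in an interval $[x,x+\omega_d]$, where $x\ge0$ is determined by $h^-$. Therefore
$$\operatorname{Var}(\bar Z(h')\mid h^-)\le\mathbb E[(\bar Z(h')-x)^2\mid h^-]\le\omega_d\,\mathbb E[\bar Z(h')\mid h^-].$$
The law of total variance gives (8).

Now let $h_0,\dots,h_d=h$ be the prefixes of $h$, at nodes $u_0,\dots,u_d$. By (6), $\mathbb E[Z_q\mid h_0]\le1$. Passing from $h_{i-1}$ to $h_i$ does not change the distribution outside the subtree of $u_i$. So it changes the conditional mean of $Z_q$ by
$$\bar Z(h_i)-\mathbb E[Z(u_i)\mid h_{i-1}]\le\omega_i,$$
where the inequality holds because both terms lie in the same forecast interval. Hence $\mathbb E[Z_q\mid h]\le1+\lambda^2$.

Given $h$, the variable $Z_q$ is a nonnegative constant plus the terms $Z(u)$ for nodes $u$ off the path whose parents are on it. These terms are independent, and each has the distribution determined by its parent's history. By (8), $\operatorname{Var}(Z_q\mid h)\le\lambda^2(1+\lambda^2)$. Since $\lambda\le1/2$,
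$$\mathbb E[(Z_q-1)_+\mid h]\le\lambda^2+\lambda\sqrt{1+\lambda^2}\le2\lambda.\qquad∎$$

**Lemma 4.8.** From a feasible point of P2, one can deterministically compute a feasible solution with at least $1-2\lambda$ times its value. The time is polynomial in $M$, $L$ and the sizes of P2 and the point.

*Proof:* Let $V_q$ be the total marginal of the drawn type-$q$ items. If there are more than $N_q$ of them, keep the $N_q$ with the largest marginals. This keeps at least a fraction $1-(Z_q-1)_+$ of $V_q$, because $1/x\ge2-x$ for $x\ge1$. By (3), the resulting feasible solution has value at least
$$\Phi=\sum_qV_q\big(1-(Z_q-1)_+\big).$$
By Lemma 4.7,
$$\mathbb E\Phi=\sum_{h,q}z_hG_q(h)\big(1-\mathbb E[(Z_q-1)_+\mid h]\big)\ge(1-2\lambda)\sum_{h,q}z_hG_q(h).$$

Each term of $\Phi$ depends only on one integer pair $(V_q,N_qZ_q)\in[0,MB]\times[0,2BL]$. For each $q$ and each history, compute the distribution of its subtree's contribution to this pair, bottom-up, by mixtures and convolutions. We can then compute the expectation of $\Phi$ exactly, given the labels on any top portion of the tree. Fix the labels one at a time from the top, never decreasing this expectation. ∎

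> **Algorithm 2: Charger Placement**
>
> 1. Construct the $m$ cell instances of Lemma 4.2.
> 2. Restrict each one to its core by Algorithm 1.
> 3. For each core and each offset, solve P2 and round it by Lemma 4.8.
> 4. Convert the solutions to placements and return the one with the largest $f$.

**Theorem 4.1.** On every $(\rho,\kappa)$-accessible instance, Algorithm 2 returns a feasible placement $Y$ with
$$F(Y)\ge f(Y)/M\ge(1-\epsilon)\mathrm{OPT}.$$
It is deterministic and runs in time $(2^Qn)^{\mathrm{poly}(\rho,\kappa,1/\epsilon)}$.

*Proof:* By (2) and Lemma 4.2, some cell instance has $f^*\ge(1-3\delta)M\cdot\mathrm{OPT}$. For a suitable offset, Lemmas 4.4, 4.5 and 4.8, together with $f(X')\le MB$, give
$$f(Y)\ge(1-2\lambda)f(X')\ge(1-3\delta)f^*-5\lambda MB.$$
By Lemma 4.3, $B<4mf^*/\beta$, so $5\lambda MB\le\delta f^*$. Hence
$$f(Y)/M\ge(1-4\delta)(1-3\delta)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$
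The number of items is polynomial in $n$ and $M$. The algorithm solves at most $2mN_o$ linear programs, and Lemma 4.6 bounds their sizes. ∎

## 5 ALGORITHM FOR ARBITRARILY MANY TYPES

In this section, we show that a chain can be replaced by logarithmically many types. Because Theorem 4.1 is single-exponential in $Q$, this yields polynomial time.

Fix an integer $k\ge3$. Rank the individual chargers of each chain from strongest to weakest. Divide them, in order, into $k$ blocks of size 1, then $k$ blocks of size 2, then $k$ blocks of size 4, and so on until they run out. The blocks of nominal size $2^i$ form *class* $i$. Downgrade each charger to the weakest type in its block.

**Lemma 5.1.** With $w$ chains, the downgraded instance has at most $wk(1+\log_2N_s)$ types and optimum at least $(1-2/k)\mathrm{OPT}$.

*Proof:* Class $i$ is nonempty only if $2^i\le N_s$, which bounds the number of types.

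Take an optimal placement that uses all chargers. In each complete class, delete the strategies of two uniformly chosen distinct blocks. By (3), some outcome keeps utility at least $(1-2/k)\mathrm{OPT}$.

In each chain, assign the $t$-th surviving strategy to the downgraded charger of rank $t$. Let $x\ge t$ be the strategy's original rank. If $x$ is in class 0, charger $t$ was not downgraded. If $x$ is in class $i\ge1$, then $2^i$ strategies were deleted from class $i-1$. So $t\le x-2^i$, and $t$ lies in an earlier block than $x$. In both cases, the downgraded type of $t$ dominates the original type of $x$. ∎

**Theorem 5.1.** Given a $(\rho,\kappa)$-accessible instance and a partition of its types into $w$ chains, a $(1-\epsilon)$-approximation can be found deterministically in time $n^{w\cdot\mathrm{poly}(\rho,\kappa,1/\epsilon)}$.

*Proof:* Take $k=\lceil4/\epsilon\rceil$. The downgraded instance uses a subset of the original types, so it is $(\rho,\kappa)$-accessible. Its number $Q'$ of types satisfies $2^{Q'}\le(2N_s)^{wk}$. Apply Theorem 4.1 with accuracy $\epsilon/2$.

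Then restore each charger's true type $q$. By dominance, $\Gamma_q$ contains a strategy whose quantized vector is coordinatewise at least the chosen one. Substituting these strategies does not decrease $f$, so the utility is at least $(1-\epsilon/2)^2\mathrm{OPT}$. ∎

**Corollary 5.1.** For every fixed $d$, there is a deterministic PTAS for the following problem: given points in $\mathbb R^d$ and a list of positive radii, place one ball for each radius so as to cover the most points.

*Proof:* Let $p_j(s)$ indicate whether ball $s$ contains point $j$. Then $\rho=1$, the radii form one chain, and $d^d$ balls of radius $r$ cover any cube of side $r$. Only Lemmas 4.1 and 4.2 use the dimension. The first holds in every fixed dimension. In the second, $2\delta$ becomes $d\delta$ and $16m^4$ becomes $(4m^2)^d$. Adjusting $m$ and $\theta$ accordingly proves the corollary. ∎

## 6 DISCUSSION

### 6.1 Weak Links and Unreachable Devices

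Accessibility excludes very weak links, and it requires that every type can reach every device. For fixed $Q$, both restrictions can be lifted. Let $\pi_{qj}$ be the supremum of $p_j(s)$ over type-$q$ strategies, which may be zero. Consider the following condition.

- **(A3)** For every type $q$ and every axis-parallel square of side $r_q$, some distribution on type-$q$ strategies has $\mathbb E\,p_j(s)\ge\pi_{qj}/\kappa$ for each device $j$ in the square.

As in (1), this holds with constant $\kappa$ if the angles are bounded below, the ratios $(r_q+b_{qj})/(d^q_{\min}+b_{qj})$ are bounded above, and each set of charging positions is empty or has area $\Omega(r_q^2)$. The thresholds may be arbitrary.

**Theorem 6.1.** Under (A3) alone, a $(1-\epsilon)$-approximation can be found deterministically in time $n^{Q\cdot\mathrm{poly}(\kappa,1/\epsilon)}$.

*Proof:* Use $m,\delta,\theta$ from Section 4. Form items as in Lemma 4.2, but from all strategies and with the unrounded vectors $p(s)$. For some shift, a solution has utility at least $(1-2\delta)\mathrm{OPT}$. Group its items by type and cell. For each group $(q,C)$, there is a distribution $\mu$ on items of that type and cell with $\mathbb E_\mu p_j\ge\theta\pi_{qj}$ for all $j\in C$.

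Let $R=m^3/\theta$. Suppose that a group has $k>mR$ items. Let $\nu$ choose a uniform one of them with probability $1-\delta$, and a sample from $\mu$ otherwise. Replace the group by $R$ independent samples from $\nu$, each repeated $\lfloor k/R\rfloor$ times.

The group's new contribution $W$ to a device $j\in C$ has mean $\bar W$ at least $(1-\delta)^2$ times the old contribution. If $\pi_{qj}>0$, then
$$\operatorname{Var}W\le\frac{\pi_{qj}\bar W^2}{R\,\mathbb E_\nu p_j}\le\delta^2\bar W^2.$$
Hence $\mathbb E\min\{W,\bar W\}\ge(1-\delta)\bar W$. This also holds when $\pi_{qj}=0$, and for unchanged groups. Sum over the groups containing $j$. Whenever $\sum\bar W>0$, concavity gives
$$\min\Big\{1,\sum W\Big\}\ge\min\Big\{1,\sum\bar W\Big\}\cdot\frac{\sum\min\{W,\bar W\}}{\sum\bar W}.$$
So some outcome keeps a fraction $(1-\delta)^3$ of the utility and has at most $mR$ distinct items in each group.

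Round each nonzero $p_j(s)$ down to a power of $1-\delta$. Nonzero values are at least $2^{-\mathrm{poly}(n)}$, so the proof of Lemma 4.1 gives item lists of polynomial size.

Order the groups by inclusion of cells, breaking ties by type. They form a forest of depth at most $Q$, since each device lies in one cell per type. Optimize over this forest by dynamic programming. A state records a group, the at most $mR$ distinct items and their multiplicities at that group and at each ancestor, and the number of chargers of each type used in the subtree. Merge children one at a time, and evaluate each device at the deepest group containing it. This takes the stated time. The ratio is at least $(1-2\delta)(1-\delta)^4\ge1-\epsilon$. ∎

### 6.2 Scope

The proofs of Theorems 4.1 and 5.1 use the propagation model only through Lemma 4.1, the range bounds, and accessibility. They therefore also apply to an explicit list of measured power vectors, including reflections, provided that powers add and (A1) and (A2) hold.

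We do not improve on $1-1/e$ for unrestricted HIPO, where devices may be visible only through arbitrarily thin gaps. We also leave open whether Theorem 5.1 survives when (A1) and (A2) are replaced by (A3).

## 7 CONCLUSION

For accessible instances, we have determined how heterogeneity governs the cost of near-optimal charger placement. With the accuracy and accessibility parameters fixed, the running time is $2^{O(Q)}n^{O(1)}$ for $Q$ types and $n^{O(w)}$ for $w$ chains. Both exponents have the optimal order under Gap-ETH. The main tool is a linear program whose forecasts control $Q$ budgets with $O(Q)$ bits along each path. It also yields a PTAS for maximum coverage by freely placed balls of prescribed radii in fixed dimension.
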